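# Optimal Privacy Without Gradient Noise: How Private is Plain SGD?

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the last iterate of stochastic gradient descent on a linear classifier is differentially private when no noise is added to the gradients or to the output. The only randomness is a Gaussian initialization and the sampling of examples. For logistic regression with $N$ steps of size $\gamma\ll N^{-1/2}$ on $n$ examples, the worst-case privacy parameter is $\gamma N^{3/2}/n$ up to logarithmic factors, as long as this quantity is small. The upper bound holds for every dataset in every dimension, and a poisoning attack matches it. When the slope of the loss stays away from zero, the bound improves to $\sqrt\gamma N/n$. As a result, plain SGD on the label-noise-corrected logistic loss reaches excess risk $\tilde O(n^{-1/2}+(\varepsilon n)^{-2/3})$, the best dimension-free rate of *any* private algorithm. The proof shows that SGD is statistically close to a stable algorithm followed by Gaussian output perturbation.

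## 1 Introduction

Differentially private learning [DMNS06] usually relies on noise that is added for the purpose. DP-SGD [ACG+16] adds it to every gradient, and the standard analysis attributes all privacy to it. If the noise multiplier is zero, that analysis gives $\varepsilon=\infty$.

The audits of Jagielski, Ullman and Oprea [JUO20] suggest that something is missing from this account. With no noise and a fixed initialization, their poisoning attack on a small network certified $\varepsilon\ge4.54$, the most their experiment could detect. With an ordinary random initialization it certified only $0.42$. They asked whether the initial randomness and the clipping norm can enter a privacy analysis. Their attack also points to a second source of protection: it works by avoiding the directions in which the other examples make the gradients vary.

Neither source suffices alone. Training can erase the initialization exponentially fast. Sampling noise takes discrete values, and on some datasets it is absent in most directions. We show that for linear classifiers the two sources cover each other's gaps on every dataset, and that together they can give optimal privacy.

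### 1.1 Our Contributions

Write $\gamma$ for the step size, $s$ for the initialization scale, and $E=N/n$ for the number of epochs. The notation $\tilde O$ hides logarithmic factors.

**Privacy of Plain SGD.** Theorem 1 shows that releasing the exact final weights has privacy parameter
$$\varepsilon=\tilde O\Big(E\Big(\frac\gamma s+\min\Big\{\gamma\sqrt N,\ \sqrt{\gamma/p}\Big\}\Big)\Big).$$
Here $p$ is any lower bound on the magnitude of the loss derivative along the run, and $p=0$ is always allowed. The bound does not depend on the dimension. It needs no regularization and no condition on the gradient covariance.

**A Matching Poisoning Attack.** For logistic regression, a two-dimensional instance forces $\varepsilon=\Omega(E\gamma\sqrt N)$ (Theorem 4). So in the worst case the audit and the analysis agree up to logarithms.

**Optimality.** For constant $p$ and the usual step size $\gamma\approx N^{-1/2}$, one epoch has $\varepsilon=\tilde O(n^{-1/4})$ and excess risk $\tilde O(n^{-1/2})$. No algorithm with that dimension-free accuracy is more private, up to logarithms. Stopping earlier traces the rest of the optimal trade-off (Theorem 5). The label-noise-corrected logistic loss has constant $p$ on every dataset. The ordinary logistic loss has it whenever the model does not become overconfident.

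**SGD as Output Perturbation.** These guarantees follow from a structural statement (Theorem 2). The last iterate is close in distribution to $z+\mathcal N(0,r^2I)$, where $z$ is the output of a stable algorithm.

The reason is a balance within each step. Let $\psi$ be the magnitude of the loss derivative. A step on an example $x$ contracts only the direction $x$, by about $\gamma|\psi'|$. Uncertainty about whether the step was taken adds variance of about $\gamma^2\psi^2$ in that same direction. Since $|\psi'|\le\psi$, a Gaussian component of variance $r^2\approx\gamma\psi$ can be maintained. Steps with $\psi<1/(\gamma N)$ contract by only a constant factor in total.

The obstacle is that a coin flip has no Gaussian component. We bias the sampling coins very slightly, so that the Gaussian is restored almost exactly. The biases cost privacy only through the sum of their squares.

### 1.2 Related Work

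**Intrinsic Privacy.** The closest work is by Hyland and Tople [HT19]. They proposed viewing SGD as a Gaussian mechanism and estimated a data-dependent $\varepsilon$ under that modeling assumption. Theorem 2 is a rigorous, worst-case form of their proposal. Wu et al. [WLK+17] use the stability of SGD [HRS16] to calibrate explicit output noise. Gupta, Razaviyayn and Sharan [GRS25] give negative results on the inherent privacy of zeroth-order methods. Watkins and Arora [WA26] analyze noiseless gradient descent on a randomly perturbed objective. We know of no published worst-case guarantee for unperturbed SGD over polynomially long training.

**Initialization and Hidden States.** Wang et al. [WSY+23] prove amplification by random initialization for one step of noisy gradient descent. Amplification by iteration [FMTT18, AT22] exploits hidden iterates but requires injected noise. For unrestricted losses, hiding the iterates need not help [Ann24].

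**Optimal Rates.** Arora et al. [ABG+22] established the rate $n^{-1/2}+(\varepsilon n)^{-2/3}$ for smooth generalized linear models, using algorithms that add noise. The rate is theirs. What is new here is that plain SGD attains it.

**Techniques.** Our coupling is an approximate intertwining of Markov chains, in the sense of [RP81, DF90]. Discrete steps that preserve a Gaussian law also appear in online discrepancy [LSS22].

## 2 Privacy of Plain SGD

### 2.1 Background

Write $P\approx_{\varepsilon,\delta}Q$ if $P(O)\le e^\varepsilon Q(O)+\delta$ and $Q(O)\le e^\varepsilon P(O)+\delta$ for all events $O$. An algorithm is $(\varepsilon,\delta)$-DP if its outputs satisfy this relation whenever one record is replaced. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. We use three standard facts [DR14], with $L\ge1$.

- **(F1)** The relation is preserved by post-processing and by mixing, where $\delta$ is averaged. It implies total variation distance at most $\varepsilon+\delta$. Chaining $O(1)$ relations with $\varepsilon_i=O(1)$ gives parameters $(\sum\varepsilon_i,\,O(\sum\delta_i))$.
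- **(F2)** If $|z-\tilde z|\le\Delta\le r$, then $\mathcal N(z,r^2I)\approx_{O(\Delta\sqrt L/r),\,e^{-L}}\mathcal N(\tilde z,r^2I)$.
- **(F3)** Suppose each of $T$ bits equals $1$ with conditional probability within $\beta\le1/4$ of $1/2$, given the past. Then the bits are related to fair independent bits with parameters $(O(\beta\sqrt{TL}+\beta^2T),\,e^{-L})$.

**Definition 2.1.** A *record* is a pair $(x,\psi)$, where $x\in\mathbb R^d$, $|x|\le1$, and $\psi:\mathbb R\to(0,1]$ is nonincreasing. We require that $\psi$ extend holomorphically to $|\operatorname{Im}u|<1$, with $|\psi'|\le|\psi|$ there. The record's loss has gradient $-\psi(x\cdot\theta)x$.

By Grönwall's inequality, $|\psi(u')|\le e^{|u-u'|}|\psi(u)|$ on the strip. Cauchy's estimate for $\psi'/\psi$ gives $|\psi''|\le2\psi$ and $|\psi'''|\lesssim\psi$ on $\mathbb R$.

In logistic regression, $x$ is the feature vector times the $\pm1$ label, and $\psi(u)=1/(1+e^u)$. This qualifies because $\psi'/\psi=-1/(1+e^{-u})$ and $\operatorname{Re}e^{-u}>0$ on the strip. The *null record* $(0,1)$ represents an absent example.

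> **Algorithm 1: Plain SGD**
>
> **Data:** dataset $D$ of $n$ records, step size $\gamma$, scale $s$, expected step count $N$
>
> Draw $\theta\sim\mathcal N(0,s^2I)$ and $N'\sim\mathrm{Poisson}(N)$.
>
> Repeat $N'$ times: draw $(x,\psi)$ uniformly from $D$ and set $\theta\leftarrow\theta+\gamma\psi(x\cdot\theta)x$.
>
> **Return** the final $\theta$ only.

Appendix A treats a fixed step count.

### 2.2 The Privacy Guarantee

Fix neighboring datasets $D,\tilde D$ and a number $p\in[0,1]$. Let $\pi$ be the probability that, in the run on $D$, some iterate $\theta$ and some record of $D$ or $\tilde D$ have $\psi(x\cdot\theta)<p$.

**Theorem 1.** There is an absolute constant $K$ with the following property. Let $\delta\in(0,1)$, $L\ge\max\{1,\ln(KN/\delta)\}$ and $1/N\le\gamma\le1/(2\sqrt{NL})$. Put
$$\Lambda=\frac\gamma s+\min\Big\{\gamma\sqrt N,\ \sqrt{\gamma/p}\Big\}.$$
If $KL^{5/2}(1+E)\Lambda\le1$, then the outputs of Algorithm 1 on $D$ and $\tilde D$ satisfy $\approx_{\varepsilon,\,\delta+K\pi}$ with $\varepsilon=KL^{5/2}E\Lambda$.

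We have $\pi=0$ for all datasets if $p=0$, or if the loss satisfies $\psi\ge p$ everywhere. In both cases the conclusion is ordinary $(\varepsilon,\delta)$-DP.

We derive Theorem 1 from a statement in which the order of the records is public. Given a sequence $S=(x_t,\psi_t)_{t\le T}$ and secret fair bits $b_t$, consider
$$\theta_0\sim\mathcal N(0,s^2I),\qquad\theta_t=\theta_{t-1}+\gamma b_t\psi_t(x_t\cdot\theta_{t-1})x_t.\tag{1}$$
Let $\tilde\theta_t$ be the run on a sequence $\tilde S$ that differs in at most $k\ge1$ positions. Define $\pi$ for $S,\tilde S$ as above.

**Theorem 2.** Let $L\ge1$ and $1/T\le\gamma\le1/\sqrt{TL}$, and put
$$r^2=\min\big\{s^2,\ \max\{1/T,\gamma p\}/320\big\}.$$
Suppose $kL^{3/2}\gamma/r$ is below a small absolute constant. Then there are a number $r_T\in[r/2,r]$ and jointly distributed vectors $z_T,\tilde z_T$ such that, for an independent $G\sim\mathcal N(0,I)$:

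1. $\theta_T\approx_{\varepsilon_1,\delta_1}z_T+r_TG$ and $\tilde\theta_T\approx_{\varepsilon_1,\delta_1}\tilde z_T+r_TG$, where $\varepsilon_1\lesssim L^{3/2}\gamma/r$ and $\delta_1\lesssim Te^{-L}+\pi$;
2. $|z_T-\tilde z_T|\lesssim k\gamma\sqrt L$, except with probability $O(Te^{-L})$.

Hence, by (F1) and (F2), $\theta_T\approx_{\varepsilon_2,\delta_2}\tilde\theta_T$ with $\varepsilon_2\lesssim kL^{3/2}\gamma/r$ and $\delta_2\lesssim Te^{-L}+\pi$.

Section 3 proves Theorem 2.

*Proof of Theorem 1.* Draw $T\sim\mathrm{Poisson}(2N)$ uniform indices and keep each with probability $1/2$. This realizes Algorithm 1 as a mixture of runs (1). The differing index occurs $k\sim\mathrm{Poisson}(2E)$ times.

Since $\Lambda\ge N^{-1/2}$, the hypothesis gives $N\ge K^2L^5$. So $T\in[N,4N]$ and $k\le4E+L$, except with probability $O(e^{-L})$. On this event $\gamma/r\lesssim\Lambda$, and Theorem 2 applies if $K$ is large. It also applies when the differing record of $D$ is replaced by the null record.

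Let $\omega=\Pr[k\ge1]\le\min\{1,2E\}$. The two output laws are
$$P=(1-\omega)P_0+\omega P_1,\qquad\tilde P=(1-\omega)P_0+\omega\tilde P_1.$$
By Poisson splitting, $P_0$ is also the output law with the null record, given $k\ge1$. By (F1), the laws $P_0,P_1,\tilde P_1$ are pairwise related with parameters $(\varepsilon_0,\delta_0)$, where
$$\varepsilon_0\lesssim(E+L)L^{3/2}\Lambda,\qquad\omega\delta_0\lesssim Ne^{-L}+\pi.$$
Thus $P_1(O)\le e^{\varepsilon_0}\min\{P_0(O),\tilde P_1(O)\}+\delta_0$. As in the usual subsampling argument, this gives
$$P(O)\le\big(1+\omega(e^{\varepsilon_0}-1)\big)\tilde P(O)+\omega\delta_0,$$
and the same with $P$ and $\tilde P$ exchanged. Finally, $\varepsilon_0\le1$ and $\omega(E+L)\le3EL$. ∎

## 3 SGD as Output Perturbation

### 3.1 A Single Step

We first work on a line, in units where the Gaussian component has variance one. A step is a map $F(\xi)=\xi+f(\xi)$. Assume that $F$ is increasing and $f$ is positive on $\mathbb R$. Assume also that $f$ is holomorphic on $|\operatorname{Im}\xi|<1/\rho$, with $|f'|\le\rho|f|$. Put
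$$a=f(0),\qquad f_1=f'(0),\qquad f_2=f''(0),\qquad\lambda=a+\rho,$$
so that $|f_1|\le a\rho$ and $|f_2|\le2a\rho^2$.

Taking this step with probability $1/2$ turns a standard Gaussian into two bumps, one of them slightly narrowed. We replace them by two Gaussians that are closer together and correspondingly wider. Define
$$\chi=\min\{1,\ a/(32\rho)\},\qquad\eta=8\rho\chi=\min\{8\rho,\ a/4\},$$
$$\mu_0=\eta+\frac{f_2}4,\qquad\mu_1=a-\eta+\frac{f_2}4,\qquad v_j=f_1+\eta(a-\eta)+(2j-1)\frac{af_1+\chi f_2}{a-2\eta}.\tag{2}$$
Then $|v_j-\eta(a-\eta)|\le4a\rho$. It follows that $|v_j|\le12a\rho$, and that
$$v_j\ge a\rho\ \text{ if }\chi=1,\qquad v_j+160\rho^2\ge a\rho\ \text{ always}.\tag{3}$$

**Lemma 3.** Suppose $L\ge1$ and $\lambda L^{3/2}$ is below a small absolute constant. There is a function $\beta:\mathbb R\to[-1/4,1/4]$ with
$$|\beta|\lesssim B:=L^{3/2}\rho\lambda^2+L(1-\chi)\rho^2$$
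such that the following holds. If $X\sim\mathcal N(0,1)$ and $b$ is a bit with $\Pr[b=1\mid X]=\frac12+\beta(X)$, then $X+bf(X)$ is within total variation distance $O(e^{-L})$ of
$$\tfrac12\mathcal N(\mu_0,1+v_0)+\tfrac12\mathcal N(\mu_1,1+v_1).$$

*Proof.* Let $\Phi$ and $\varphi$ be the Gaussian distribution function and density, both extended to $\mathbb C$. Let $H$ be the distribution function of the mixture. Put $R=1+\sqrt{2L}$ and $\Omega=\{|\operatorname{Re}\xi|\le2R,\ |\operatorname{Im}\xi|\le1\}$.

*Step 1: the error with a fair coin.* For complex $t$ with $|t|\le\tau:=1/(10\lambda R)$ and for $\xi\in\Omega$, define
$$u=\xi+tf(t\xi),\qquad\mu_0^t=t\eta+\frac{t^3f_2}4,\qquad\mu_1^t=t(a-\eta)+\frac{t^3f_2}4,\qquad u_j=\frac{u-\mu_j^t}{\sqrt{1+t^2v_j}},$$
$$\mathcal E(t,\xi)=\Phi(u)+\Phi(\xi)-\Phi(u_0)-\Phi(u_1).$$
This function is holomorphic, because $\rho|t\xi|\le0.3$ and $|t^2v_j|<1/2$. At $t=1$ it equals $\Phi(F(\xi))+\Phi(\xi)-2H(F(\xi))$.

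We have $\eta\lesssim a\rho/\lambda$ and $|f(t\xi)-a|\lesssim a\rho\tau R$. Therefore
$$|u_0-u|+|u_1-\xi|\lesssim\tau\eta+\tau^2a\rho R+\tau^3a\rho^2\lesssim\frac{a\rho}{\lambda^2R}.$$
All four arguments of $\Phi$ lie within $O(1/R)$ of $\xi$, where $|\varphi|\lesssim\varphi(\operatorname{Re}\xi)$. Hence
$$|\mathcal E(t,\xi)|\lesssim\frac{a\rho}{\lambda^2R}\,\varphi(\operatorname{Re}\xi).\tag{4}$$

Next we expand at $t=0$, with $\xi$ fixed. In terms of $u$,
$$u-\xi=ta+t^2f_1u+t^3(f_2u^2/2-af_1)+O(t^4).$$
Evaluate $\varphi$ and its derivatives at $u$, and use $u\varphi=-\varphi'$ and $u^2\varphi=\varphi''+\varphi$. Taylor's formula gives
$$\Phi(\xi)-\Phi(u)=-\Big(ta+\frac{t^3f_2}2\Big)\varphi+\frac{t^2}2(a^2+2f_1)\varphi'-\frac{t^3}6(a^3+6af_1+3f_2)\varphi''+O(t^4),$$
$$\Phi(u_j)-\Phi(u)=-\mu_j^t\varphi+\frac{(\mu_j^t)^2+t^2v_j}2\varphi'-\frac{(\mu_j^t)^3+3\mu_j^tt^2v_j}6\varphi''+O(t^4).$$
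The parameters (2) were chosen so that, up to $O(t^4)$,
$$\sum_j\mu_j^t=ta+\frac{t^3f_2}2,\qquad\sum_j\big[(\mu_j^t)^2+t^2v_j\big]=t^2(a^2+2f_1),$$
$$\sum_j\big[(\mu_j^t)^3+3\mu_j^tt^2v_j\big]=t^3(a^3+6af_1+3\chi f_2).$$
Thus $\mathcal E(t,\xi)=-\frac12t^3(1-\chi)f_2\varphi''(\xi)+O(t^4)$. Since $\tau\ge2$, Cauchy's estimate bounds the sum of the coefficients of order at least four by $2\tau^{-4}$ times the bound in (4). So $|\mathcal E(1,\xi)|\lesssim aB\varphi(\operatorname{Re}\xi)$.

On $\Omega$ we have $a/2\le|f|\le2a$. The holomorphic function $h=\mathcal E(1,\cdot)/(2f)$ therefore satisfies
$$|h(\xi)|\lesssim B\varphi(\operatorname{Re}\xi).\tag{5}$$

*Step 2: removing the error.* Write $g=\beta\varphi$ and $Y=X+bf(X)$. Since $F$ is increasing, for real $\xi$,
$$\Pr[Y\le F(\xi)]=\frac{\Phi(F(\xi))+\Phi(\xi)}2-\int_\xi^{F(\xi)}g.$$
Define the operator $(\mathcal Sg)(\xi)=g(\xi)-\int_0^1g(\xi+yf(\xi))\,dy$. Then
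$$\Pr[Y\le F(\xi)]-H(F(\xi))=f(\xi)\,(h-g+\mathcal Sg)(\xi).\tag{6}$$
Let $m=\lceil L\rceil$. Take $g=\sum_{i<m}\mathcal S^ih$ on $[-R-1,R+1]$, and $g=0$ elsewhere.

To bound this series, fix a real $\xi_0$ with $|\xi_0|\le R+1$. For $0\le i\le m$, let $D_i\subset\Omega$ be the disc about $\xi_0$ of radius $(2m-i)/(2mR)$. Suppose a holomorphic function is bounded by $M$ on $D_i$. A segment of length at most $2a\le1/(4mR)$ starting in $D_{i+1}$ stays at distance at least $1/(4mR)$ from the boundary of $D_i$. By Cauchy's estimate, the image of the function under $\mathcal S$ is bounded on $D_{i+1}$ by $8amRM\le M/e$.

Together with (5), this gives $|\mathcal S^ih|\lesssim e^{-i}B\varphi(\xi_0)$ on $D_i$. Hence $|\beta|\lesssim B$, which is at most $1/4$ by the smallness assumption.

For $|\xi|\le R$, the right side of (6) equals $f\,\mathcal S^mh$. Its derivative is $O(e^{-L})\varphi(\xi)$, by Cauchy's estimate on $D_m$. So the two densities differ by $O(e^{-L})$ in $L^1$ on the interval $F([-R,R])$. The variable $Y$ leaves this interval only if $|X|>R-1$, which has probability at most $2e^{-L}$. The total variation bound follows. ∎

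### 3.2 The Whole Run

*Proof of Theorem 2.* We use $r^2\le\gamma$ throughout. Put $\ell=1/(2T)$ and $r_t^2=(1-\ell)^tr^2$, so that $r_t\in[r/2,r]$.

*Step 1: the stable algorithm.* At position $t$, with $x_t\ne0$, write $\hat x_t=x_t/|x_t|$. For a margin $m\in\mathbb R$, apply Section 3.1 to
$$\rho=r_{t-1}|x_t|,\qquad f(\xi)=\frac{\gamma|x_t|}{r_{t-1}}\,\psi_t(m+\rho\xi).\tag{7}$$
Here $|f'|\le\gamma<1$ on $\mathbb R$ and $\lambda\lesssim\gamma/r$, so Lemma 3 applies. The quantities in (2) are now functions of $m$. Set
$$w_j=\sqrt{\max\{v_j+\ell,\ a\rho\}}-\sqrt\ell.$$
Take independent fair bits $J_t$ and standard Gaussian vectors $G_t$. Start from $z_0\sim\mathcal N(0,(s^2-r^2)I)$, and define
$$A_t(m)=r_{t-1}\big(\mu_{J_t}+w_{J_t}\,\hat x_t\cdot G_t\big),\qquad z_t=z_{t-1}+r_{t-1}\sqrt\ell\,G_t+A_t(x_t\cdot z_{t-1})\,\hat x_t.\tag{8}$$
If $x_t=0$, omit the last term. Define $\tilde z_t$ from $\tilde S$, using the same $z_0,J_t,G_t$.

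*Step 2: stability.* In this step, primes denote derivatives in $m$. All the functions are locally Lipschitz, so these exist almost everywhere.

We have $f_1=\rho a'$, $f_2=\rho^2a''$, and $|a'|+|a''|+|a'''|\lesssim a$. Also $|\chi'|\le\chi$, $\chi\rho\le a$ and $a-2\eta\ge a/2$. From (2) we obtain
$$|\mu_j|+|\mu_j'|\lesssim a,\qquad|v_j|+|v_j'|\lesssim a\rho,\qquad|w_j|+|w_j'|\lesssim\sqrt{a\rho}.$$
Both $r_{t-1}a$ and $r_{t-1}\sqrt{a\rho}$ are at most $\gamma$. Hence
$$|A_t|+|A_t'|\lesssim\gamma(1+|\hat x_t\cdot G_t|).$$
Moreover, $\mathbb EA_t(m)=\frac12\gamma|x_t|\big(\psi_t(m)+\frac12\rho^2\psi_t''(m)\big)$. Since $\psi_t'\le0$, its derivative is at most $O(\gamma^2)$.

Let $\Delta_t=\tilde z_t-z_t$. At a position where the records agree,
$$\Delta_t=\Delta_{t-1}+Y_t(\hat x_t\cdot\Delta_{t-1})\hat x_t,$$
where $|Y_t|\lesssim\gamma(1+|\hat x_t\cdot G_t|)$ and $\mathbb E[Y_t\mid\text{past}]\le O(\gamma^2)$. Therefore
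$$|\Delta_t|^2\le|\Delta_{t-1}|^2\exp(2c_tY_t+Y_t^2)$$
for a predictable $c_t\in[0,1]$.

Except with probability $O(Te^{-L})$, the projections of each $G_t$ on the two unit vectors at position $t$ are at most $\sqrt{2L}$ in absolute value. By the sub-Gaussian maximal inequality, we may also assume that all centered partial sums of $c_tY_t$ are $O(\gamma\sqrt{TL})$. Since $\gamma^2TL\le1$, the exponents then sum to at most $O(1)$ over every interval. Each differing position adds $O(\gamma\sqrt L)$ to $|\Delta_t|$. So
$$\max_t|\Delta_t|\lesssim k\gamma\sqrt L.\tag{9}$$
This proves part 2. By the smallness assumption, it also gives $\max_t|\Delta_t|\le1$.

*Step 3: coupling with biased SGD.* Call position $t$ *sound* if
$$\gamma\psi_t(x_t\cdot z_{t-1})\ge32r^2\qquad\text{or}\qquad r^2\le1/(320T).$$
The first condition gives $\chi=1$, and the second gives $160\rho^2\le\ell$. In either case (3) yields $(w_j+\sqrt\ell)^2=v_j+\ell$. At a sound position, the bias in Lemma 3 satisfies
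$$|\beta|\lesssim\frac{L^{3/2}\gamma^2}r+\frac{Lr}{\sqrt T}\lesssim\frac{L\gamma}{r\sqrt T}.\tag{10}$$

We now build a copy of the chain (8), together with vectors $g_t$ that are standard Gaussian given $z_0,\dots,z_t$. We also build a run $\theta_t^*$ of (1) that uses biased bits. Start with $\theta_0^*=z_0+rg_0$, which has law $\mathcal N(0,s^2I)$.

At a sound position, take $\beta$ from Lemma 3 with $m=x_t\cdot z_{t-1}$. Draw $b_t=1$ with probability $\frac12+\beta(\hat x_t\cdot g_{t-1})$. Let $y_t$ be the result of applying step (1), with this bit, to the point $z_{t-1}+r_{t-1}g_{t-1}$.

Condition on $z_0,\dots,z_{t-1}$, and consider $(y_t-z_{t-1})/r_{t-1}$. Its component orthogonal to $\hat x_t$ is standard Gaussian. Its component along $\hat x_t$ is independent of that one, and is within $O(e^{-L})$ of the mixture in Lemma 3.

Compare this with $(z_t+r_tG-z_{t-1})/r_{t-1}$, where $z_t$ follows (8). Its orthogonal component has variance $\ell+(1-\ell)=1$. Given $J_t=j$, its parallel component has mean $\mu_j$ and variance $(v_j+\ell)+(1-\ell)=1+v_j$. So the two laws are within total variation distance $O(e^{-L})$.

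By maximal coupling, we can draw $(z_t,g_t)$ with exactly the required conditional law and with $z_t+r_tg_t=y_t$, except with probability $O(e^{-L})$. Call the exception a *miss*. If $x_t=0$, we use a fair bit and the coupling is exact. At an unsound position, we use a fair bit and draw $(z_t,g_t)$ afresh from the required law.

Let $\theta^*$ be driven by these bits. If all positions are sound and there is no miss, then $\theta_T^*=z_T+r_Tg_T$. By (10) and (F3), applied given $\theta_0^*$, the whole biased trajectory is related to the true one:
$$(\theta_t^*)_{t\le T}\approx_{O(L^{3/2}\gamma/r),\,e^{-L}}(\theta_t)_{t\le T}.\tag{11}$$

*Step 4: soundness.* If $r^2\le1/(320T)$, every position is sound for both sequences, and part 1 follows. Otherwise $r^2\le\gamma p/320$, so a position is sound whenever $\psi_t(x_t\cdot z_{t-1})\ge p/10$.

By (11) and Gaussian tail bounds, the following all hold except with probability $O(Te^{-L}+\pi)$:

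- there is no miss;
- every record of $S$ and $\tilde S$ has $\psi(x\cdot\theta_t^*)\ge p$ for all $t$;
- $|x_t\cdot g_{t-1}|$ and $|\tilde x_t\cdot g_{t-1}|$ are at most $\sqrt{2L}\le1/r$ for all $t$.

On this event, suppose that $\theta_{t-1}^*=z_{t-1}+r_{t-1}g_{t-1}$. Then
$$\psi_t(x_t\cdot z_{t-1})\ge p/e,\qquad\tilde\psi_t(\tilde x_t\cdot z_{t-1})\ge p/e.\tag{12}$$
So position $t$ is sound, and $\theta_t^*=z_t+r_tg_t$. Induction and (11) prove part 1 for $S$.

Property (12) concerns only the chain $z$, so it holds with the same probability under the coupling of Step 1. There, (9) gives $\tilde\psi_t(\tilde x_t\cdot\tilde z_{t-1})\ge p/e^2\ge p/10$. Thus all positions of $\tilde z$ are sound, except with probability $O(Te^{-L}+\pi)$. Applying Step 3 to $\tilde S$ proves part 1 for $\tilde S$. ∎

## 4 Tightness and Discussion

### 4.1 A Matching Poisoning Attack

Following [JUO20], we insert $k$ copies of one point, threshold one projection of the model, and apply group privacy. A direction of least variance is a poor target here, because the initialization survives in it. Our clean data instead erase the initialization in the target direction, while their own gradients decay.

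**Theorem 4.** For every $\alpha>0$ there is $c>0$ with the following property. Let $N\ge1/c$, $s\le1$, $\gamma\ge N^{\alpha-1}$ and $\max\{1,E\}\gamma\sqrt N\le1$. If Algorithm 1 is $(\varepsilon,\delta)$-DP for logistic regression in $\mathbb R^2$, then
$$\varepsilon+\delta\ge cE\gamma\sqrt N.$$
The same holds with exactly $N$ steps.

For $N^{-1/2}\le s\le1$ and small $\delta$, this matches Theorem 1 at $p=0$ up to logarithms.

*Proof.* The clean dataset has $\lfloor n/4\rfloor$ copies of each of $x_\pm=(\kappa,\pm\frac12)$, and zero vectors elsewhere. The poisoned dataset replaces $k=\lceil A/(E\gamma\sqrt N)\rceil$ zeros by $(0,1)$. We choose $\kappa$ small and then $A$ large, both depending only on $\alpha$.

The hypotheses give $n\ge\sqrt N$ and $k/n\le2A/\sqrt N$, so these datasets exist for large $N$. Condition on a step count $T\in[N/2,2N]$, an event of probability at least $0.99$.

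Let $\mu=\gamma\lfloor n/4\rfloor/n\in[\gamma/8,\gamma/4]$. The mean clean update is
$$M(\theta)=\theta+\mu\sum_\pm\psi(x_\pm\cdot\theta)x_\pm.$$
It is nonexpansive, since its Jacobian has eigenvalues in $[0,1]$. The points $\bar\theta_t=M^t(0)$ have second coordinate zero and a common margin $\bar u_t\ge0$. With $p_t=\psi(\bar u_t)$, we have $\bar u_t=\bar u_{t-1}+2\mu\kappa^2p_{t-1}$. Hence
$$p_0=\tfrac12,\qquad\mu\kappa^2\le1/p_t-1/p_{t-1}\le4\mu\kappa^2.\tag{13}$$

On either dataset, $Q_t=1+|\theta_t-\bar\theta_t|^2$ satisfies
$$\mathbb E[Q_t\mid\text{past}]\le(1+2\gamma k/n+\gamma^2)Q_{t-1}.$$
For large $N$ these factors multiply to at most $e^4$, and $\mathbb EQ_0\le3$. By the maximal inequality for supermartingales, $|\theta_t-\bar\theta_t|\le200$ for all $t$, with probability at least $0.99$.

While this bound holds, $\psi$ and $-\psi'$ are within absolute constant factors of $p_{t-1}$ between the two margins $x_\pm\cdot\theta_{t-1}$. By the mean value theorem, the second coordinate obeys
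$$y_t=(1-\lambda_t)y_{t-1}+\zeta_t+q_t.$$
Here, for absolute constants $c_1\le1$ and $C_1$:

- $\lambda_t$ is predictable, and $c_1\mu p_{t-1}\le\lambda_t\le\min\{\frac12,\ C_1\mu p_{t-1}\}$;
- $\zeta_t$ is a martingale difference with conditional variance at most $C_1\gamma\mu p_{t-1}^2$;
- $q_t\ge c_1\gamma$ if a poisoning point is drawn, and $q_t=0$ otherwise.

Let $y_t^\circ$ follow the same recursion from $y_0$, without $q_t$. If the bound of $200$ ever fails, continue it with $\lambda_t=c_1\mu p_{t-1}$ and $\zeta_t=0$. Then $V_t=\mathbb E(y_t^\circ)^2$ satisfies
$$V_0\le1,\qquad V_t\le(1-c_1\mu p_{t-1})V_{t-1}+C_1\gamma\mu p_{t-1}^2.$$
Take $J=\lceil1/\alpha\rceil$ and $\kappa^2=c_1/(8J)$. By (13), $p_t^j\ge(1-c_1\mu p_{t-1}/2)p_{t-1}^j$ for $1\le j\le J$. Induction gives
$$V_t\le(2p_t)^J+(2C_1/c_1)\gamma p_t.$$
In the second half of the run, $p_t=O_\alpha(1/(\gamma N))$. So $V_T=O_\alpha(1/N)$, and the product of the factors $1-\lambda_t$ over that half is $\Omega_\alpha(1)$.

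The number of poisoning draws in the second half is binomial, with mean at least $A/(4\gamma\sqrt N)\ge A/4$. For large $A$, it is at least half its mean with probability $0.99$. These draws add $\Omega_\alpha(A/\sqrt N)$ to $y_T$. Meanwhile $|y_T^\circ|=O_\alpha(1/\sqrt N)$ with probability $0.99$.

For large $A$, a fixed threshold on $y_T$ therefore has error at most $0.05$ on each dataset. By (F1), $0.9\le k(\varepsilon+\delta)$. Since $k\le2A/(E\gamma\sqrt N)$, the theorem follows. ∎

### 4.2 Optimal Private Learning

Suppose the data are independent samples $(w,y)$ with $|w|\le1$ and $y=\pm1$. Let $\mathcal R(\theta)=\mathbb E\ln(1+e^{-yw\cdot\theta})$, and measure excess risk against $\min_{|\theta^*|\le1}\mathcal R(\theta^*)$.

Suppose each label has been flipped once with probability $1/4$, by nature or by the curator. The unbiased correction of Natarajan et al. [NDRT13] is then the loss
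$$\ln(1+e^{-u})-u/2,$$
whose expectation over the flip is the clean logistic loss. After scaling by $2/3$, it has
$$\psi(u)=\frac13+\frac2{3(1+e^u)}\ge\frac13.$$
This satisfies Definition 2.1, since $1/(1+e^u)$ has positive real part on the strip. The flips may be public, because Theorem 1 holds for every fixed flipped dataset.

**Theorem 5.** Let $1/n\le\varepsilon\le1$ and $0<\delta\le\varepsilon/2$.

1. In every dimension, Algorithm 1 on the corrected loss, with suitable $N,\gamma,s$, is $(\varepsilon,\delta)$-DP and has expected excess risk $\tilde O(n^{-1/2}+(\varepsilon n)^{-2/3})$.
2. In dimension $d\ge\sqrt n$, every $(\varepsilon,\delta)$-DP algorithm has expected excess risk $\Omega(n^{-1/2}+(\varepsilon n)^{-2/3})$ on some distribution, even if it sees the clean labels.

*Proof of part 1.* Let $L=\ln(Kn/\delta)$. For a large constant $C$, take
$$N=\min\{n,(\varepsilon n)^{4/3}\}/L^C,\qquad\gamma=1/(2\sqrt{NL}),\qquad s=\sqrt\gamma.$$
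If $N$ is below a fixed power of $L$, the claim is met by taking no steps and $s=1$. Otherwise Theorem 1 applies with $p=1/3$, $\pi=0$ and $\Lambda\lesssim N^{-1/4}$. Its privacy parameter is $O(L^{5/2}N^{3/4}/n)\le\varepsilon$.

For accuracy, condition on the step count $T$. Let $F$ be the scaled empirical loss, which is convex, $1$-Lipschitz and $\frac14$-smooth. Expanding $|\theta_{t+1}-\theta'|^2$ shows that, for any $\theta'$ determined by time $j$,
$$\sum_{t=j}^T\mathbb E[F(\theta_t)-F(\theta')]\le\frac{\mathbb E|\theta_j-\theta'|^2}{2\gamma}+\frac{(T-j+1)\gamma}2.$$
As in [SZ13], let $U_i$ be the average of $\mathbb EF$ over the last $i+1$ iterates. The choice $\theta'=\theta_{T-i}$ gives $U_{i-1}\le U_i+\gamma/(2i)$. The choice $j=0$, $\theta'=\theta^*+\theta_0$, together with smoothness of each record's loss, gives
$$U_T\le\mathbb EF(\theta^*)+\frac{s^2}8+\frac1{2\gamma(T+1)}+\frac\gamma2.$$
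For convex, $1$-Lipschitz, $\frac14$-smooth losses and $\gamma\le8$, the expected generalization gap of $T$ steps of SGD is at most $2\gamma T/n$ [HRS16]. Averaging over $T$, the excess risk is
$$O\Big(\frac1{\gamma N}+\gamma\ln N+s^2\Big)=\tilde O(N^{-1/2}).$$

*Proof of part 2.* This is a standard Assouad argument; compare [ABG+22]. Let
$$m=\big\lceil\min\{\sqrt n,\ (2\varepsilon n)^{2/3}\}\big\rceil.$$
For $\sigma\in\{\pm1\}^m$, let $w$ be a uniformly random one of the first $m$ basis vectors. Let $y$ follow the logistic model with parameter $\sigma/\sqrt m$. Each coordinate with $\sigma_j\theta_j\le0$ contributes $\Omega(1/m^2)$ to the excess risk, and no coordinate contributes negatively.

Now flip $\sigma_j$. The two samples can be coupled to differ in at most $n/(2m^{3/2})$ records in expectation. Their KL divergence is at most $n/(2m^2)$. By (F1) and Pinsker's inequality, the two outputs have total variation distance at most
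$$\min\Big\{\frac{\varepsilon n}{m^{3/2}},\ \frac{\sqrt n}{2m}\Big\}\le\frac12.$$
So for uniform $\sigma$, each sign is wrong with probability at least $1/4$. The expected excess risk is $\Omega(1/m)$. ∎

### 4.3 Discussion

**Initialization and Clipping.** Consider logistic regression with unit-norm features, learning rate $\gamma_0$, and the smooth clipping rule $g\mapsto Cg/(C+|g|)$. The gradient coefficient becomes
$$\frac C{1+C}\,\psi\Big(u+\ln\frac C{1+C}\Big).$$
Theorems 1 and 2 therefore apply with $\gamma=\gamma_0C/(1+C)$. The guarantee improves as the clipping norm falls and as the initialization scale grows. These are the two trends that [JUO20] observed for networks.

Theorem 2 also survives the addition of independent, data-independent noise at each position: add the same noise to $z$ and $\tilde z$. So it holds alongside the usual analysis at every noise multiplier.

**Both Sources Are Needed.** If $s=0$, the all-null dataset always outputs $0$. Replacing one record by a nonzero one makes the output nonzero with probability $1-e^{-E}$.

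Without sampling, consider full-batch descent on the average logistic loss in one dimension, with $s\le1$ and $\gamma\le1$. Take $n/2\ge2$ copies of each of $\pm1$. Changing one sign moves the minimizer by at least $4/n$. Both objectives are $\Omega(1)$-strongly convex on $[-3,3]$. So with probability $0.99$, the output is within $6e^{-\Omega(\gamma N)}$ of its minimizer. Privacy therefore fails once $\gamma N\gg\ln n$, whereas Theorem 1 allows $\gamma N$ close to $\sqrt n$.

## 5 Conclusion and Future Directions

For linear classifiers, the randomness already present in SGD gives worst-case differential privacy. We determined its strength for logistic regression up to logarithms, and showed that on the corrected loss it matches the best private algorithms. The results concern single-example updates, smooth binary losses and exact arithmetic. Our constants are too large to certify the experiments of [JUO20] numerically. Several questions remain:

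- Does the same guarantee hold for large minibatches, or for random reshuffling in which no example is skipped?
- Can hard clipping be handled? Its kink breaks the analyticity used in Lemma 3.
- Is there an analogue for multiclass models or neural networks, where one step can contract directions that it does not randomize?

## A A Fixed Number of Steps

**Lemma 6.** Assume the hypotheses of Theorem 1 with $p=0$, $s\ge1$ and $E\ge1$. Then SGD with exactly $N$ steps is $(O(L^{5/2}E\gamma\sqrt N),\,O(\delta))$-DP.

*Proof.* Except with probability $O(e^{-L})$, we have $j:=|N'-N|\lesssim\sqrt{NL}$. Fix any $j$ records. Their steps compose to a diffeomorphism $\Psi$ whose Jacobian determinant lies in $[(1-\gamma)^j,1]$. Moreover, $\Psi(\theta)-\theta$ is a combination of their vectors $x_i$, with nonnegative coefficients summing to at most $\gamma j$.

Both $\theta_0$ and $\Psi(\theta_0)$ lie in the set
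$$\{y:\max_i|x_i\cdot y|\le s\sqrt{2L}+\gamma j\},$$
except with probability $2je^{-L}$. On this set, their log density ratio has absolute value
$$O\Big(\gamma j+\frac{\gamma j(s\sqrt L+\gamma j)}{s^2}\Big)=O(\gamma L\sqrt N).$$
The remaining $\min\{N,N'\}$ steps are a common post-processing. So on each dataset, the fixed-length and Poisson-length outputs are related with parameters $(O(\gamma L\sqrt N),\,O(\delta))$. Theorem 1 and (F1) complete the proof. ∎
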